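# From Closed Cones to Interior Points: Consistency and Farkas' Lemma for Perturbed Linear Systems in $L^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

We consider systems $Ax\le b$, where $A$ is a bounded linear operator from a Banach space into $L^p$, $1<p<\infty$, over a standard $\sigma$-finite measure space. We determine when the closed cone constraint qualification holds for all consistent right-hand sides near a given one, $b_0$. This happens exactly when $b_0$ is an interior point of the set of consistent right-hand sides, relative to a cone defined by finitely many pointwise inequalities that come from identities among the constraints. It is also equivalent to a locally uniform Hoffman bound. For continuously differentiable convex systems in the same spaces whose derivative at a solution satisfies no such identity, the perturbed closed cone condition is equivalent to the classical interior point condition.

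## 1. Introduction

The systems studied here have the form

$$\sigma(b):=\{(Ax)(\omega)\le b(\omega)\ \text{ for a.e. }\omega\in\Omega\},\qquad b\in L^p,$$

and their data are subject throughout to the following condition:

(**L**) $X$ is a real Banach space, $\mu$ is a $\sigma$-finite measure on a standard Borel space $\Omega$, $1<p<\infty$, and $A:X\to L^p=L^p(\Omega,\mu)$ is linear and bounded.

Since $\Omega$ may be a disjoint union, $\sigma(b)$ can combine pointwise bounds, differential and integral inequalities, and sequences of scalar constraints. We write $q$ for the conjugate exponent, $P(b)$ for the solution set, and $B:=AX+L^p_+$ for the set of consistent right-hand sides.

In the terminology of Dinh, Goberna and López [8], $\sigma(b)$ is a cone-convex system. Its closed cone constraint qualification reads:

(**C**) The cone $K_b:=\{(A^*y,\langle y,b\rangle+r)\mid y\in L^q_+,\ r\ge0\}$ is weak\*-closed.

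This qualification, introduced in [14] and developed in [8], does not need a solid ordering cone, and it is strictly weaker than the interior point condition $b\in\operatorname{int}B$. Closedness conditions of this kind are now known to be necessary and sufficient for many Farkas-type statements [9, 11]. This leaves the question of which systems satisfy them. We answer it, under (**L**), when (**C**) is required to survive small perturbations of $b$ that preserve consistency.

There is an elementary reason why $B$ may lack interior points. The constraints may satisfy an identity

$$\sum_{i=1}^k w_i(\omega)\,(Ax)(\varphi_i(\omega))=0\quad\text{for all }x\in X,\qquad w_i>0,$$

in which case every consistent $b$ satisfies $\sum_i w_i\,(b\circ\varphi_i)\ge0$. The requirement that a lower bound should not exceed an upper bound is the simplest instance.

Our main result, Theorem 5.1, says that this is the only departure from interiority that the perturbed condition (**C**) allows. Condition (**C**) holds at all consistent $b$ near $b_0\in B$ if and only if there are finitely many such identities, nondegenerate in the sense of Definition 2.1, whose inequalities describe $B$ near $b_0$. We assume nothing about $A$ beyond (**L**), and no bound on the multipliers. Both the bound and the maps $\varphi_i$ are produced by the proof.

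Section 2 fixes the notation and lists the classical tools. Section 3 shows that multipliers which exist for all right-hand sides can be chosen uniformly bounded. Section 4 derives a consistency theorem from this bound. Section 5 localizes both results and proves the converse. Section 6 treats optimality conditions and smooth convex constraints.

## 2. Preliminaries

Multiplication by a suitable positive function identifies $L^p$, with its norm and order, with the $L^p$ space of an equivalent finite measure. This does not affect our theorems, so in the proofs we assume $\mu(\Omega)\le1$. Subsets of $\Omega$ are Borel and, unless stated otherwise, are taken modulo null sets. The space $L^q(E)$ consists of the functions vanishing off $E$, $\operatorname{supp}y:=\{y\ne0\}$, and $N_P(x)$ is the normal cone of a convex set $P$ at $x$.

**Definition 2.1.** A *substitution* from $E$ to $D$ is an operator $T$ on $L^p$ given by $Tb=w\,(b\circ\varphi)$ on $D$ and $Tb=0$ elsewhere, where

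- $\varphi:D\to E$ is a Borel bijection preserving null sets in both directions,
- $w>0$, and
- $T$ maps $L^p(E)$ isomorphically onto $L^p(D)$.

An *identity* of $A$ is a sum $R=T_1+\dots+T_k$, $k\ge1$, of substitutions to one non-null set $D$, such that $RA=0$. A *pointwise cone* for $A$ is a set

$$\Pi=\{b\in L^p\mid R_jb\ge0,\ j=1,\dots,m\},$$

where $R_1,\dots,R_m$ are identities of $A$. We allow $m=0$, in which case $\Pi=L^p$.

Every pointwise cone contains $B$. Substitutions preserve the lattice operations, and their inverses $T^{-1}:L^p(D)\to L^p(E)$ are positive.

By [8, Theorem 4.1], (**C**) holds at $b\in B$ if and only if $K_b$ contains every $(v,\alpha)$ such that $v\le\alpha$ on $P(b)$. Hence (**C**) implies the following multiplier rule at each pair $(x,b)$ with $x\in P(b)$:

(**M**) $N_{P(b)}(x)=A^*L^q_+(\{Ax=b\})$.

We shall use four classical facts.

(F1) *Robinson–Ursescu* [20, Chapter 1]. Let $\Gamma$ be a multifunction between Banach spaces with closed convex graph. If $0\in\Gamma(0)$ is interior to its range, then the image of the unit ball is a neighborhood of $0$.

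(F2) *Kantorovich* [1]. Suppose that a subspace $N\subset L^q(E)$ contains a majorant of every element of $L^q(E)$. Then every linear functional on $N$ that is nonnegative on $N\cap L^q_+$ is represented by an element of $L^p_+(E)$.

(F3) *Point realization* [15, Section 15]. An isomorphism between the Boolean algebras of Borel sets modulo null sets of two standard measure spaces is induced by a Borel bijection between conull sets.

(F4) *Erdős–Rado* [10]. Given $k$ and $n$, every sufficiently large family of distinct sets with at most $k$ elements contains a *sunflower* with $n$ members, that is, $n$ sets whose pairwise intersections all coincide.

**Lemma 2.2.** *If $c\ge0$ and $v(x)-\alpha\le c\|(Ax-b)^+\|$ for all $x\in X$, then $(v,\alpha)\in K_b$.*

**Proof.** The continuous function $d\mapsto c\|d^+\|$ is the support function of $\{y\ge0\mid\|y\|\le c\}$. Fenchel duality gives a point $y$ of this set with $v(x)-\alpha\le\langle y,Ax-b\rangle$ for all $x$. Thus $v=A^*y$ and $\langle y,b\rangle\le\alpha$. $\square$

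The next lemma is a form of the Bishop–Phelps theorem.

**Lemma 2.3.** *Let $P\subset X$ be nonempty, closed and convex, let $v\in X^*$ satisfy $\sup_Pv<\alpha$, and let $\eta>0$. There are $x'\in P$ and $v'\in N_P(x')$ with $\|v'-v\|<\eta$ and $v'(x')<\alpha$.*

**Proof.** Choose $\varepsilon>0$ with $\sup_Pv+2\varepsilon<\alpha$, a point $x_1\in P$ with $v(x_1)>\sup_Pv-\varepsilon$, and $\theta\in(0,\eta)$ with $\theta\|x_1\|<\varepsilon$. Ekeland's principle gives $x'\in P$ that maximizes $v-\theta\|\cdot-x'\|$ on $P$ and satisfies $\theta\|x'-x_1\|<\varepsilon$. The sum rule yields $v'\in N_P(x')$ with $\|v'-v\|\le\theta$. Finally, $v'(x')\le\sup_Pv+\theta\|x'\|<\alpha$. $\square$

**Lemma 2.4.** *Given finitely many Borel maps from a non-null set $D$ into $\Omega$, there is a non-null subset of $D$ on which any two of them coincide or have disjoint images.*

**Proof.** Fix a countable base of a Polish topology generating the Borel sets. For each $\omega\in D$, record which of the maps agree at $\omega$, together with disjoint basic neighborhoods of their distinct values. There are countably many possible records, so one of them is valid on a non-null set. $\square$

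## 3. Uniform Bounds for Multipliers

We call $A$ *regular* if (**M**) holds at every pair $(x,b)$ with $x\in P(b)$. By translation, it suffices to require this for $x=0$ and $b\ge0$. Put

$$K(E):=A^*L^q_+(E),\qquad Z(E):=\{z\in L^q_+(E)\mid A^*z=0\},\qquad Z:=Z(\Omega),$$

and

$$m(E,v):=\min\{\|y\|\mid y\in L^q_+(E),\ A^*y=v\},$$

with $m(E,v)=+\infty$ if $v\notin K(E)$.

The elements of $Z$ are called *dependences*. A set $E$ is *dependent* if $Z(E)\ne\{0\}$, and *free* otherwise. Any set on which some $Ax$ is negative a.e. is free. A family of disjoint sets $E_1,\dots,E_k$ is *critical* if its union is dependent while the union of any $k-1$ members is free.

The aim of this section is to prove, for regular $A$, the estimate

$$\|y\|\le H\|A^*y\| \tag{1}$$

for all $y\ge0$ with free support. The first lemma does not require regularity.

**Lemma 3.1.** *Let $\nu\ll\mu$ be a finite measure and let $\delta,H>0$. Suppose that (1) holds for all $y\ge0$ whose support is free and has $\nu$-measure less than $\delta$. Put $\kappa:=1+H\|A\|$. Then:*

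*(a) $\|z\|\le\kappa\|z1_{\Omega\setminus F}\|$ whenever $F$ is free, $z\in Z$ and $\nu(\operatorname{supp}z)<\delta$;*

*(b) a critical family whose union has $\nu$-measure less than $\delta$ has at most $\kappa^q$ members;*

*(c) there are finitely many sets $G_j$ with $\nu(G_j)<\delta$ such that every dependent set $E$ with $\nu(E)<\delta/2$ meets some $G_j$ in a dependent set.*

**Proof.** For (a), apply (1) to $z1_F$ and use $A^*(z1_F)=-A^*(z1_{\Omega\setminus F})$.

For (b), take a nonzero dependence $z$ on the union. By (a), $\|z\|^q\le\kappa^q\|z1_{E_i}\|^q$ for each $i$. Now sum over $i$.

For (c), partition $\Omega$ into finitely many cells, each of which is an atom of $\mu$ or has $\nu$-measure less than $\delta/(2\kappa^q)$. Given $E$, choose a minimal collection of cells whose union $G$ meets $E$ in a dependent set. Their traces on $E$ form a critical family, so there are at most $\kappa^q$ of them. No trace is null, so the atoms among these cells lie in $E$. Hence $\nu(G)<\delta$. We may therefore take for the $G_j$ all unions of cells with $\nu$-measure less than $\delta$. $\square$

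**Lemma 3.2.** *Let $A$ be regular.*

*(a) $K(E)=\{v\in X^*\mid v(x)\le0\text{ whenever }Ax\le0\text{ on }E\}$.*

*(b) If the sets $E_n$ decrease, then $K(\bigcap_nE_n)=\bigcap_nK(E_n)$.*

*(c) If $F$ is free, there is $x$ with $Ax<0$ a.e. on $F$.*

*(d) If $E$ is the support of a dependence, then $K(E)=A^*L^q(E)$, and $m(E,\cdot)\le c\|\cdot\|$ on $K(E)$ for some constant $c$.*

**Proof.** (a) By (**M**), $K(E)$ is the normal cone of $P(1_{\Omega\setminus E})$ at $0$. It is therefore weak\*-closed, and the bipolar theorem applies.

(b) Let $v=A^*y_n$ with $y_n\in L^q_+(E_n)$ for every $n$. Choose decreasing $\varepsilon_n\in(0,1]$ with $\varepsilon_n\int y_n\,d\mu\to0$. Define $s=1$ off $E_1$, $s=\varepsilon_n$ on $E_n\setminus E_{n+1}$, and $s=0$ on $\bigcap_nE_n$. For $x\in P(s)$ we have $v(x)\le\langle y_n,s\rangle\to0$. Thus $v\in N_{P(s)}(0)=K(\bigcap_nE_n)$. The other inclusion is obvious.

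(c) The set $Q:=\{x\mid Ax\le0\text{ on }F\}$ is a closed convex cone. By summing a series in $Q$, we find $x\in Q$ for which $D:=F\cap\{Ax=0\}$ has least measure. Then $Ax'=0$ on $D$ for every $x'\in Q$. By (a), $-A^*1_D=A^*y$ for some $y\in L^q_+(F)$. So $1_D+y\in Z(F)$, and $D$ is null.

(d) Let $E=\operatorname{supp}z$ with $z\in Z$. If $|u|\le nz$ for some $n$, then $A^*u=A^*(u+nz)\in K(E)$. Such functions $u$ are dense in $L^q(E)$, and $K(E)$ is closed. Hence $K(E)=A^*L^q(E)$ is a Banach space, and (F1) gives $c$. $\square$

**Lemma 3.3.** *Let $A$ be regular.*

*(a) There are $\delta,H>0$ such that (1) holds for every $y\ge0$ whose support is free and has $\mu$-measure less than $\delta$.*

*(b) Let $y_n\ge0$ be unit vectors with $y_n\to0$ weakly and $\|A^*y_n\|\to0$, and let $\varepsilon>0$. For large $n$, $\operatorname{supp}y_n$ contains a dependent set of measure less than $\varepsilon$.*

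**Proof.** (a) Suppose not. Then there are $y_j\ge0$ with free supports $D_j$ such that $\mu(D_j)\le2^{-j}$, $\|y_j\|\to\infty$ and $\|A^*y_j\|\to0$. Call a pair $(F,v)$ *admissible* if $F$ is free and $v\in K(F)$.

We claim that, for every admissible $(F,v)$, $\eta>0$ and $n\in\mathbb N$, there is an admissible $(F',v')$ with

$$\mu(F'\setminus F)<\eta,\qquad\|v'-v\|<\eta,\qquad m(F',v')>n. \tag{2}$$

Write $v=A^*y_0$ with $y_0\in L^q_+(F)$, and choose $x_0$ with $Ax_0<0$ on $F$. The convex cones

$$Q_j:=\Big\{x\ \Big|\ Ax\le0\text{ on }\bigcup_{i\ge j}D_i\Big\}$$

increase. By Lemma 3.2(a),(b), the polar of their union is $K(\varnothing)=\{0\}$, so the union is dense. Choose $x_j\in Q_j$ with $x_j\to x_0$. By Lemma 3.2(c), after a small perturbation of each $x_j$ we have $Ax_j<0$ on $D_j$ and still $x_j\to x_0$.

Let $F_j:=F\cap\{Ax_j<0\}$, so that $\mu(F\setminus F_j)\to0$. Fix a large $j$, and put $G:=F_j\cup D_j$ and $y:=y_01_{F_j}+y_j$. Then $Ax_j<0$ on $G$, so $G$ is free, and

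$$\mu(G\setminus F)<\eta,\qquad\|A^*y-v\|<\eta/2,\qquad\|y\|>n.$$

Choose $s\in L^p_+(G)$ with $\|s\|\le1$ and $\langle y,s\rangle>n$. Replacing $s$ by $s\wedge t|Ax_j|$ for large $t$, we may assume that $P:=\{x\mid Ax\le-s\text{ on }G\}$ is nonempty. Since $\sup_PA^*y<-n$, Lemma 2.3 gives $x'\in P$ and $v'\in N_P(x')$ with $\|v'-v\|<\eta$ and $v'(x')<-n$.

Let $b=-s$ on $G$ and $b=Ax'+1$ elsewhere. Then $x'\in P(b)\subset P$, so (**M**) gives $v'\in K(F')$ for $F':=G\cap\{Ax'=-s\}$. Every $y'\in L^q_+(F')$ with $A^*y'=v'$ satisfies

$$\|y'\|\ge\langle y',s\rangle=-v'(x')>n.$$

This proves (2).

Next, if $m(F,v)>n$, there is $\eta>0$ such that

$$m(E,w)>n\quad\text{whenever }\ \mu(E\setminus F)\le2\eta\ \text{ and }\ \|w-v\|\le2\eta. \tag{3}$$

Otherwise a weak cluster point of representing vectors would show that $m(F,v)\le n$.

Starting from $(\varnothing,0)$, choose inductively admissible pairs $(F_n,v_n)$ with $m(F_n,v_n)>n$, and numbers $\eta_n$ for which (3) holds, so that

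$$\eta_{n+1}\le\eta_n/2,\qquad\mu(F_{n+1}\setminus F_n)<\eta_n,\qquad\|v_{n+1}-v_n\|<\eta_n.$$

Let $v:=\lim v_n$ and $E:=\bigcap_n\bigcup_{i\ge n}F_i$. Lemma 3.2(a),(b) gives $v\in K(E)$. But $\mu(E\setminus F_n)\le2\eta_n$ and $\|v-v_n\|\le2\eta_n$, so $m(E,v)>n$ for every $n$. This is a contradiction.

(b) Put $t_n:=(\int y_n\,d\mu)^{1/2}\to0$ and $D_n:=\{y_n>t_n\}$. Then $\mu(D_n)\le t_n$ and $\|y_n-y_n1_{D_n}\|\le t_n$. For large $n$ the function $y_n1_{D_n}$ violates (1), so $D_n$ is dependent. $\square$

**Lemma 3.4.** *Let $A$ be regular.*

*(a) If $z_0\in Z$ and $\langle z_0,b\rangle<0$, then $\operatorname{supp}z_0$ contains a dependent set $D$ such that $\langle z,b\rangle<0$ for all nonzero $z\in Z(D)$.*

*(b) If every dependent subset of $E$ meets one of the sets $G_1,\dots,G_n$ in a dependent set, then $Z(E)=\sum_jZ(E\cap G_j)$.*

**Proof.** (a) Let $E:=\operatorname{supp}z_0$, and let $z_1$ minimize $\langle z,b\rangle+\|z\|^q/q$ on $Z(E)$. Small multiples of $z_0$ give negative values, so $z_1\ne0$. The functional $f:=b+z_1^{q-1}$ is nonnegative on $Z(E)$ and vanishes at $z_1$.

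By Lemma 3.2(d), for each $u\in L^q(E)$ there is $y\in L^q_+(E)$ with $A^*(u+y)=0$. Hence (F2) applies to $N:=L^q(E)\cap\ker A^*$, and gives $s\in L^p_+(E)$ that agrees with $f$ on $N$. As $\langle z_1,s\rangle=0$, $s$ vanishes on $D:=\operatorname{supp}z_1$. For nonzero $z\in Z(D)$ we obtain $\langle z,b\rangle=-\langle z,z_1^{q-1}\rangle<0$.

(b) The sum is a convex subcone of $Z(E)$. It is closed by weak compactness, since nonnegative summands are bounded by their sum. If it missed some $z_0\in Z(E)$, there would be $b$, nonnegative on the sum, with $\langle z_0,b\rangle<0$. The set $D$ given by (a) would then meet every $G_j$ in a free set. $\square$

**Theorem 3.5.** *Let $A$ satisfy (**L**) and be regular.*

*(a) There is $H>0$ such that (1) holds for all $y\ge0$ with free support.*

*(b) For any such $H$, $\operatorname{dist}(x,P(b))\le H\|(Ax-b)^+\|$ for all $x\in X$ and $b\in B$.*

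*(c) $B=\{b\mid\langle z,b\rangle\ge0\text{ for all }z\in Z\}$.*

**Proof.** (a) Take $\delta$ from Lemma 3.3, and call a set *small* if its measure is less than $\delta/2$.

*Step 1. If $E$ is a minimal dependent set, then $Z(E)$ is a ray and $E$ is a finite union of atoms.*

If $Z(E)$ contained two independent vectors, some $b$ would be negative at one and positive at the other. By minimality this contradicts Lemma 3.4(a). So $Z(E)=\mathbb R_+z$, with $\operatorname{supp}z=E$. By Lemma 3.2(d), every element of $L^q_+(E)$ is dominated by a multiple of $z$. If $E$ contained infinitely many disjoint non-null sets $D_n$, we could assume $\|z1_{D_n}\|\le2^{-n}$, and $\sum_nnz1_{D_n}$ would not be so dominated.

*Step 2. Every dependent set contains a dependent set that is small or minimal.*

Suppose that the dependent set $E_1$ has no small dependent subset. Choose dependent sets $E_{n+1}\subset E_n$ whose measure is within $1/n$ of the infimum over the dependent subsets of $E_n$. By Lemma 3.3(b), unit vectors $z_n\in Z(E_n)$ have a nonzero weak cluster point. Hence $\bigcap_nE_n$ is dependent, and it is minimal by construction.

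*Step 3. Only finitely many minimal dependent sets fail to be small.*

Suppose that $C_1,C_2,\dots$ are distinct sets of this kind, and choose unit vectors $z_n\in Z(C_n)$. After passing to a subsequence, $z_n\to z$ weakly, and each atom lies either in all but finitely many $C_n$ or in only finitely many. Let $C$ be the union of the atoms of the first type. Then $z\in Z(C)$, and $z\ne0$ by Lemma 3.3(b).

The set $C$ contains a dependent set $G$ consisting of finitely many atoms. Indeed, by Steps 1 and 2 we need only consider the case where $C$ carries a nonzero dependence with small support. Its restrictions to sufficiently large finite sets of atoms violate (1), so their supports are dependent by Lemma 3.3(a). Now $G\subset C_n$, and hence $G=C_n$, for all large $n$. This is a contradiction.

*Step 4. There is $c_0$ such that*

$$\|z\|\le c_0\|z1_{\Omega\setminus F}\|\quad\text{for all }z\in Z\text{ and all free }F. \tag{4}$$

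Let $G_1,\dots,G_n$ be the sets of Lemma 3.1(c), for $\nu=\mu$, together with those of Step 3. By Step 2 and Lemma 3.4(b), $Z=\sum_jZ(G_j)$. An estimate of the form (4) holds on each $Z(G_j)$. For the sets of the first kind this is Lemma 3.1(a). For the others it follows from Step 1, since $F$ omits one of the finitely many atoms of $G_j$. As the summands are nonnegative, (4) follows.

*Step 5. Conclusion.*

By summing a series in $Z$, we find a dependence whose support $\Omega_0$ contains the supports of all the others. Put $\Omega_1:=\Omega\setminus\Omega_0$ and

$$X_0:=\{x\mid Ax\le0\text{ on }\Omega_0\}=\{x\mid Ax=0\text{ on }\Omega_0\}.$$

Let $A_1:X_0\to L^p(\Omega_1)$ be the restriction of $A$. For $s\in L^p_+(\Omega_1)$, the solution set of $A_1x\le s$ is $P(s)$. Extending normal functionals from $X_0$ to $X$, we see that $A_1$ is regular.

Moreover, $A_1$ has no nonzero dependence. Indeed, if $y\ge0$ and $A_1^*y=0$, then $-A^*y\in K(\Omega_0)$ by Lemma 3.2(a), and the maximality of $\Omega_0$ forces $y=0$. Consequently, unit vectors $y_n\ge0$ with $\|A_1^*y_n\|\to0$ would tend weakly to $0$, which Lemma 3.3(b), applied to $A_1$, excludes. Since $A_1^*(y1_{\Omega_1})$ is the restriction of $A^*y$ to $X_0$, there is $c_1$ with

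$$\|y1_{\Omega_1}\|\le c_1\|A^*y\|\quad\text{for all }y\in L^q_+.$$

In particular, $\|A^*(y1_{\Omega_0})\|\le(1+c_1\|A\|)\|A^*y\|$. By Lemma 3.2(d) there is $y'\ge0$ with $z:=y1_{\Omega_0}+y'\in Z$ and $\|y'\|\le c_2\|A^*y\|$, where $c_2$ does not depend on $y$. If $F:=\operatorname{supp}y$ is free, (4) gives $\|y1_{\Omega_0}\|\le\|z\|\le c_0\|y'\|$. This proves (a).

(b) We first show that $m(E,v)\le H\|v\|$ for $v\in K(E)$. It suffices to prove that a vector $y$ attaining $m(E,v)$ has free support.

Otherwise $\operatorname{supp}y$ contains $G:=\operatorname{supp}z$ for some nonzero $z\in Z$, and $u:=y1_G$ attains $m(G,A^*u)$. By Lemma 3.2(d), $m(G,\cdot)$ is continuous and sublinear on the space $K(G)$. So it has a continuous linear minorant $\xi$ with $\xi(A^*u)=\|u\|$. Let $f\in L^p(G)$ represent $\xi\circ A^*$ on $L^q(G)$. Then $\|f^+\|\le1$ and $\langle u,f\rangle=\|u\|$. Equality in Hölder's inequality forces $f>0$ on $G$, which contradicts $\langle z,f\rangle=0$.

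To prove the error bound we may take $x=0$. Let $0<d<\operatorname{dist}(0,P(b))$ and $\eta>0$. Separation and Lemma 2.3 give $x'\in P(b)$ and $v'\in N_{P(b)}(x')$ with $\|v'\|<1+\eta$ and $v'(x')<-d$. By (**M**) and the bound just proved, $v'=A^*y$ with $y\in L^q_+(\{Ax'=b\})$ and $\|y\|\le H(1+\eta)$. Therefore

$$d<-\langle y,b\rangle\le H(1+\eta)\|b^-\|,$$

and (b) follows.

(c) Let $b_n\in B$ and $\|b_n-b\|\le2^{-n}$. By (b), we can choose $x_n\in P(b_n)$ with $\|x_{n+1}-x_n\|\le2H\|b_{n+1}-b_n\|$. The limit of this sequence solves $\sigma(b)$. Thus $B$ is a closed convex cone, and its dual cone is $Z$. $\square$

For finite systems, (b) is Hoffman's theorem [12]; see [5, 13] for versions in normed spaces. The passage from (a) to (b) is the $L^p$ counterpart of the formula of Peña, Vera and Zuluaga [16] for the Hoffman constant. The new point is that (a) is automatic. Links between multipliers and error bounds for one fixed system are studied in [3]. For a fixed intersection of convex sets, however, the existence of multipliers alone does not give an error bound, even in finite dimension [4].

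## 4. Consistency

**Theorem 4.1 (Consistency theorem).** *If $A$ satisfies (**L**) and is regular, then $B$ is a pointwise cone for $A$.*

In this section $A$ is regular, $H$ is given by Theorem 3.5, and $\kappa:=1+H\|A\|$. By Lemma 3.1, critical families have at most $\kappa^q$ members, and

$$\|z\|\le\kappa\|z1_{\Omega\setminus F}\|\quad\text{for all }z\in Z\text{ and all free }F. \tag{5}$$

A *circuit* $\gamma$ consists of a critical family $E_1,\dots,E_k$, a dependence $z$ with support $\bigcup_iE_i$, and Borel bijections $\varphi_i:E_1\to E_i$ preserving null sets in both directions, with $\varphi_1=\mathrm{id}$, such that

$$z1_{[D]}\in Z\quad\text{for all }D\subset E_1,\qquad\text{where }[D]:=\bigcup_i\varphi_i(D).$$

Its *support* is $\bigcup_iE_i$, and its *tuples* are the finite sets $\{\varphi_1(\omega),\dots,\varphi_k(\omega)\}$, $\omega\in E_1$. Restriction to $[D]$, for non-null $D$, gives another circuit. Any $E_i$ can take the role of $E_1$.

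Every circuit yields an identity of $A$. For simple functions $f$ on $E_1$, define

$$U(fz1_{E_1}):=\sum_i(f\circ\varphi_i^{-1})\,z1_{E_i}.$$

Then $A^*Uu=0$ and $|Uu|=U|u|\in Z$. By (5),

$$\|u\|\le\|Uu\|\le\kappa\|1_{E_i}Uu\|\quad\text{for each }i,\qquad\text{and in particular }\|Uu\|\le\kappa\|u\|.$$

So $1_{E_i}U$ extends to an isomorphism of $L^q(E_1)$ onto $L^q(E_i)$. This map and its inverse have norm at most $\kappa$. By a change of variables, its adjoint is a substitution from $E_i$ to $E_1$. Hence $R_\gamma:=U^*$ is an identity of $A$, and

$$R_\gamma b\ge0\ \Longrightarrow\ \langle z1_{[D]},b\rangle\ge0\ \text{ for all }D\subset E_1. \tag{6}$$

**Lemma 4.2.** *Every dependent set contains the support of a circuit.*

**Proof.** Among the critical families contained in the given set, choose one, $E_1,\dots,E_k$, with $k$ largest. Let $W$ be its union, and write $z_i:=z1_{E_i}$ for $z\in Z(W)$. We first prove a splitting property:

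$$z\in Z(W),\ \ 0\le g\le z_i\ \Longrightarrow\ \text{there is }z'\in Z(W)\text{ with }z'\le z\text{ and }z'_i=g. \tag{7}$$

Let $D\subset E_i$, $G_1:=W\setminus D$ and $G_2:=W\setminus(E_i\setminus D)$. Suppose that a dependent set $G\subset W$ met both $G_1$ and $G_2$ in free sets. Then the traces on $G$ of $D$, of $E_i\setminus D$ and of the $E_j$, $j\ne i$, would form a critical family with $k+1$ members. This is impossible, so $Z(W)=Z(G_1)+Z(G_2)$ by Lemma 3.4(b). This gives (7) for $g=z1_D$. For fixed $z$, the functions $g$ that admit such a $z'$ form a weakly compact convex set. Hence (7) holds in general.

Now fix $i\ne j$ and a dependent set $W'\subset W$. Consider nonzero $z^1,\dots,z^n\in Z(W')$ with a common $j$-th part $g$ and pairwise disjoint $i$-th parts. By (5), $g\ne0$ and

$$n\|g\|\le\Big\|\sum_lz^l\Big\|\le\kappa\Big\|\sum_lz^l_i\Big\|\le\kappa^2n^{1/q}\|g\|.$$

Thus $n\le\kappa^{2p}$. Choose such a collection with $n$ largest, and put $W'':=\operatorname{supp}z^1$.

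If $z',z''\in Z(W'')$ have disjoint $i$-th parts, then they have disjoint $j$-th parts. Otherwise $g':=z'_j\wedge z''_j\wedge g\ne0$. By (7) we could then cut down $z',z'',z^2,\dots,z^n$ to $n+1$ dependences with common $j$-th part $g'$ and disjoint $i$-th parts.

This property passes to subsets of $W''$. We can therefore treat all ordered pairs $(i,j)$ in succession. After shrinking $W$ and the $E_i$, we may assume that $W=\operatorname{supp}z$ for some nonzero $z\in Z$, and that two elements of $Z(W)$ which are disjoint on one $E_i$ are disjoint everywhere.

Let $\mathcal A:=\{G\subset W\mid z1_G\in Z\}$. This family is closed under complementation in $W$. Given $D\subset E_i$, (7) provides a dependence $z'\le z$ with $z'_i=z1_D$. The dependences $z'$ and $z-z'$ are disjoint on $E_i$, hence everywhere. So $z'=z1_G$, with $G\in\mathcal A$ and $G\cap E_i=D$.

Similarly, if $G,G'\in\mathcal A$ and $G\cap E_i\subset G'$, then $z1_G$ and $z1_{W\setminus G'}$ are disjoint, so $G\subset G'$. Thus $G\mapsto G\cap E_i$ is an order isomorphism of $\mathcal A$ onto the algebra of subsets of $E_i$. By (F3), after discarding null sets, the isomorphisms $G\cap E_1\mapsto G\cap E_i$ are induced by bijections $\varphi_i$. These maps, together with $z$, form a circuit. $\square$

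**Proof of Theorem 4.1.** In this proof, supports and tuples of circuits are actual subsets of $\Omega$. Inductively, let $\mathcal L_l$ be a maximal collection of circuits with pairwise disjoint supports, none of which shares a tuple with a circuit of $\mathcal L_1\cup\dots\cup\mathcal L_{l-1}$. Each $\mathcal L_l$ is countable. Let $S_l$ be the union of the supports of its members.

We claim that $\mathcal L_{L+1}$ is empty for large $L$. Fix an integer $n>\kappa^{2p}$, and suppose that $\gamma\in\mathcal L_{L+1}$. For each $l\le L$, almost every tuple of $\gamma$ meets $S_l$, since otherwise a restriction of $\gamma$ could be added to $\mathcal L_l$. Tuples have at most $\kappa^q$ points. So there is a non-null set of points, each of which lies in at least $L/\kappa^q$ distinct tuples of circuits from $\mathcal L_1,\dots,\mathcal L_L$. If $L$ is large, (F4) shows that $n$ of these tuples form a sunflower.

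Only countably many circuits are involved. After restricting them and renumbering their parts, we obtain a non-null set $D$ and circuits $\gamma^1,\dots,\gamma^n$, each having $D$ as its first set, whose tuples through any $\omega\in D$ are distinct and form a sunflower. By Lemma 2.4 we may assume that any two of their maps coincide or have disjoint images.

Let $F\supset D$ be the union of the images of the maps common to all $n$ circuits. Their supports are pairwise disjoint outside $F$. Since the tuples are distinct, $F$ omits a member of one of the $n$ critical families, and so it is free. Let $U^l$ be the operator associated with $\gamma^l$, and put $z:=\sum_lU^l1_D\in Z$. By (5),

$$n\|1_D\|_q\le\|z\|\le\kappa\|z1_{\Omega\setminus F}\|\le\kappa^2n^{1/q}\|1_D\|_q.$$

This contradicts the choice of $n$ and proves the claim.

Fix $L$ with $\mathcal L_{L+1}=\varnothing$, and let $\mathcal L:=\mathcal L_1\cup\dots\cup\mathcal L_L$. Almost every tuple of any circuit is a tuple of a member of $\mathcal L$, since otherwise a restriction of that circuit would be eligible for $\mathcal L_{L+1}$. By Lemma 4.2 and the countability of $\mathcal L$, every dependent set therefore carries a nonzero dependence $z1_{[D]}$ coming from a member of $\mathcal L$.

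Suppose that $R_\gamma b\ge0$ for all $\gamma\in\mathcal L$. Then (6) and Lemma 3.4(a) show that $b$ is nonnegative on $Z$, so $b\in B$ by Theorem 3.5(c). The converse is immediate, and hence

$$B=\{b\mid R_\gamma b\ge0\text{ for all }\gamma\in\mathcal L\}.$$

Finally, for fixed $l$ and $k$, add the operators $R_\gamma$ over all $\gamma\in\mathcal L_l$ with $k$ parts. Their supports are disjoint, and their substitutions and the inverses of these have norm at most $\kappa$. So the sum is a single identity of $A$, and it is nonnegative at $b$ exactly when every summand is. Thus at most $L\kappa^q$ identities describe $B$. $\square$

The closest precedent we know for the counting estimates above is in frame theory. Casazza [6] showed that, in a Riesz frame, the vectors outside a Riesz basis have expansions with boundedly many coefficients of comparable size; see also [2]. In that setting the measure is discrete, $p=2$, there are no sign restrictions, and the uniform bound is a hypothesis.

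## 5. Farkas' Lemma under Perturbations

**Theorem 5.1.** *Assume (**L**), and let $b_0\in B$ and $x_0\in P(b_0)$. The following statements are equivalent:*

*(i) (**C**) holds at every $b\in B$ near $b_0$;*

*(ii) (**M**) holds at $(x_0,b)$ for every $b$ near $b_0$ such that $Ax_0\le b$;*

*(iii) there is $H>0$ such that $\operatorname{dist}(x,P(b))\le H\|(Ax-b)^+\|$ for all $x$ near $x_0$ and all $b\in B$ near $b_0$;*

*(iv) $b_0$ is an interior point of $B$ relative to some pointwise cone $\Pi$ for $A$.*

**Proof.** The set $B$ and all pointwise cones are invariant under translation by elements of $AX$. We may thus assume that $x_0=0$ and $b_0\ge0$.

$[(i)\Rightarrow(ii)]$ This was noted in Section 2.

$[(iii)\Rightarrow(ii)]$ Let $b\ge0$ be near $b_0$ and let $v\in N_{P(b)}(0)$. Then $v(x)\le H\|v\|\,\|(Ax-b)^+\|$ for $x$ near $0$, with equality at $0$. By convexity the inequality holds on all of $X$. Lemma 2.2 gives $y\ge0$ with $A^*y=v$ and $\langle y,b\rangle\le0$, which is (**M**).

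$[(ii)\Rightarrow(iii)\text{ and }(iv)]$ Suppose that (ii) holds for $\|b-b_0\|<r$. Put

$$E_0:=\{b_0=0\},\qquad\nu(E):=\int_Eb_0^p\,d\mu,\qquad A_E:=1_EA:X\to L^p(E).$$

If $E\supset E_0$ and $\nu(E)<r^p$, then $A_E$ is regular. To see this, take $s\in L^p_+(E)$, and let $b=ts$ on $E$ and $b=b_0$ elsewhere. For small $t>0$ we have $\|b-b_0\|<r$. A functional that is nonpositive on $\{x\mid A_Ex\le s\}$ is nonpositive on $P(b)$. By (ii), it belongs to $K(\{b=0\})=K(E\cap\{s=0\})$.

There are $\delta\in(0,r^p)$ and $H>0$ such that (1) holds for all $y\ge0$ whose support is free and has $\nu$-measure less than $\delta$. Otherwise there would be $y_n\ge0$, $n\ge1$, with free supports of $\nu$-measure less than $2^{-n}r^p$ and with $\|y_n\|>n\|A^*y_n\|$. This contradicts Theorem 3.5(a) for $A_E$, where $E$ is the union of $E_0$ and these supports.

Take the sets $G_j$ of Lemma 3.1(c), each enlarged by the $\nu$-null set $E_0$, and define

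$$\Pi:=\{b\mid\text{for each }j\text{, some }x\text{ satisfies }Ax\le b\text{ on }G_j\}.$$

By Theorem 4.1, applied to each $A_{G_j}$, this is a pointwise cone for $A$.

Let $b\in\Pi$, $E\supset E_0$ and $\nu(E)<\delta/2$. Lemma 3.4(b), applied to $A_E$, gives $Z(E)=\sum_jZ(E\cap G_j)$. So $b$ is nonnegative on $Z(E)$. By Theorem 3.5(c),(b), the subsystem indexed by $E$ is consistent and

$$\operatorname{dist}\big(x,\{x'\mid Ax'\le b\text{ on }E\}\big)\le He(x),\qquad e(x):=\|(Ax-b)^+\|. \tag{8}$$

To pass to the whole system, we repeatedly add the violated constraints, as in Clarkson's algorithm [7], and then average. Put $\lambda:=1+2H\|A\|$, fix $n$ with $\lambda n^{-1/q}\le1/2$, and define

$$\rho(x):=\|b-b_0\|+\|A\|\big(\|x\|+4He(x)\big).$$

Suppose that $n\rho(x)^p<\delta/2$, and let $W_0:=E_0$. For $j=1,\dots,n$, use (8) to choose $x_j$ with $Ax_j\le b$ on $W_{j-1}$ and $\|x_j-x\|\le2He(x)$. Then set

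$$V_j:=\{Ax_j>b\},\qquad W_j:=W_{j-1}\cup V_j.$$

On $V_j$ we have $0\le b_0<b_0-b+Ax_j$, so $\nu(V_j)\le\rho(x)^p$. Hence $\nu(W_j)<\delta/2$, and (8) applies at every step.

The sets $V_j$ are disjoint and $e(x_j)\le\lambda e(x)$. Therefore the average $x':=\frac1n\sum_jx_j$ satisfies

$$e(x')\le n^{1/p-1}\lambda e(x)\le e(x)/2,\qquad\|x'-x\|\le2He(x),\qquad\rho(x')\le\rho(x).$$

Iteration produces a sequence converging to a point of $P(b)$ within distance $4He(x)$ of $x$. Since $e(x)\le\|A\|\|x\|+\|b-b_0\|$, the condition on $\rho(x)$ holds whenever $(x,b)$ is near $(0,b_0)$. This proves (iv). It also proves (iii), because $B\subset\Pi$.

$[(iv)\Rightarrow(i)]$ Statement (iv) persists at all points of $B$ near $b_0$, so it suffices to prove (**C**) at $b_0$. Let $\Pi$ be defined by the identities $R_j=\sum_iT_{ji}$, where $T_{ji}$ is a substitution from $E_{ji}$, and put $W:=\bigcup_{j,i}E_{ji}$. There is $c>0$ with the following two properties:

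$$\|s1_W\|\le c\sum_j\|R_js\|\quad\text{for all }s\in L^p_+; \tag{9}$$

$$\text{for each }d\in\Pi\text{ there is }d'\in\Pi\text{ with }d'\le d\text{ and }\|d'\|\le c\|d^-\|. \tag{10}$$

Property (9) follows from $0\le T_{ji}s\le R_js$. For (10), let $g:=\sum_{j,i}T_{ji}^{-1}R_jd^-$ and $d':=(d^+\wedge g)-d^-$. The inequality $d'\le d$ and the norm estimate are clear, and $d'\in\Pi$ because

$$R_j(d^+\wedge g)\ge\sum_i\big(T_{ji}d^+\wedge R_jd^-\big)\ge R_jd^+\wedge R_jd^-=R_jd^-.$$

The closed subspace $Y:=\bigcap_j\ker R_j$ contains $AX$ and $L^p(\Omega\setminus W)$, and $b_0+Y\subset\Pi$. By (iv), we can apply (F1) to $\Gamma(x):=\{f\in Y\mid Ax\le b_0+f\}$. Thus there is $\varepsilon>0$ such that $P(b_0+f)$ meets the unit ball whenever $f\in Y$ and $\|f\|\le\varepsilon$.

Choose $r>0$ such that $b_0+d\in B$ for all $d\in\Pi$ with $\|d\|\le r$. For such $d$, write $b_0+d=Ax+s$ with $s\ge0$, and put

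$$f:=b_0+d-s1_W=Ax+s1_{\Omega\setminus W}\in Y.$$

Since $R_js=R_j(b_0+d)$, (9) bounds $\|f\|$ by a constant $M>0$ independent of $d$. With $\theta:=\varepsilon/M$, we obtain $x'$ in the unit ball such that

$$Ax'\le b_0+\theta f\le(1+\theta)b_0+\theta d.$$

Dividing by $1+\theta$ and setting $r':=r\theta/(1+\theta)$, we conclude that

$$P(b_0+d)\text{ meets the unit ball whenever }d\in\Pi\text{ and }\|d\|\le r'. \tag{11}$$

Now let $v\le\alpha$ on $P(b_0)$, and let $x\in X$ with $e:=\|(Ax-b_0)^+\|>0$. Apply (10) to $d:=b_0-Ax\in\Pi$, and put $t:=ce/r'$. By (11), there is $\xi$ with $\|\xi\|\le1$ and $A\xi\le b_0+d'/t$. Then $(x+t\xi)/(1+t)\in P(b_0)$, and therefore

$$v(x)-\alpha\le t\big(\alpha-v(\xi)\big)\le\frac{c}{r'}\big(|\alpha|+\|v\|\big)\,e.$$

The resulting bound is trivial when $e=0$. Lemma 2.2 gives $(v,\alpha)\in K_{b_0}$, which proves (**C**). $\square$

Statements (i) and (iv) do not involve $x_0$. So each of (ii) and (iii) holds at all solutions as soon as it holds at one. If $A$ has no identity, (iv) says simply that $b_0\in\operatorname{int}B$.

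Taking $b_0=0$ and $x_0=0$, and using positive homogeneity, we obtain all operators for which Farkas' lemma holds exactly as it does for finite systems.

**Corollary 5.2.** *Under (**L**), the following statements are equivalent:*

*(i) (**C**) holds at every $b\in B$;*

*(ii) $A$ is regular;*

*(iii) Hoffman's bound holds with one constant for all $x\in X$ and $b\in B$;*

*(iv) $B$ is a pointwise cone for $A$.*

**Example 5.3.** Let $X=L^p(\mathbb R)$, and consider the constraints $-x(t)\le b_1(t)$ and $x(t)+x(t+1)\le b_2(t)$. They are consistent exactly when

$$b_1(t)+b_1(t+1)+b_2(t)\ge0\quad\text{a.e.}$$

Thus $B$ is a pointwise cone with empty interior, and (**C**) holds at all its points.

**Example 5.4.** The perturbations cannot be omitted from Theorem 5.1(i). Let $X=\mathbb R$, and consider $x\le b(t)$, $t\in[0,1]$. Condition (**C**) holds at $b=1$. It fails at $b(t)=1+\varepsilon t$ for every $\varepsilon>0$, since the consequence $x\le1$ has no multiplier.

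**Example 5.5.** The theorem is false for $p=1$. Let $X=L^1[0,1]$, and consider $-x\le b_1$ and $\int x\le\beta$, the last constraint being indexed by an atom. Here $B=\{\beta+\int b_1\ge0\}$.

Hoffman's bound holds with constant $2$: replace $x$ by $x\vee(-b_1)$, and then move towards $-b_1$ until the integral constraint is met. The proof of Lemma 2.2 then gives (**C**) at every $b\in B$. However, every nonzero dependence charges both the atom and the interval, and substitutions cannot link these two parts. So there is no identity, while $0\notin\operatorname{int}B$.

## 6. Optimality Conditions for Convex Programs

For a continuous convex function $f:X\to\mathbb R$, consider the problem

$$(\mathrm{CP}_b)\qquad\text{Minimize }f(x)\quad\text{subject to }Ax\le b.$$

A *multiplier* at $a\in P(b)$ is a function $y\in L^q_+$ with $-A^*y\in\partial f(a)$ and $\langle y,Aa-b\rangle=0$.

**Theorem 6.1.** *Assume (**L**) and let $b_0\in B$.*

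*(a) If Theorem 5.1(iv) holds, there is a neighborhood of $b_0$ such that, for all $b$ in it and all continuous convex $f$, the minimizers of $(\mathrm{CP}_b)$ are exactly the feasible points that have a multiplier.*

*(b) If it fails, then for every $x_0\in P(b_0)$ there are $b$ arbitrarily close to $b_0$ and $f\in X^*$ such that $x_0$ is a minimizer of $(\mathrm{CP}_b)$ and has no multiplier.*

**Proof.** A feasible point $a$ is a minimizer if and only if $0\in\partial f(a)+N_{P(b)}(a)$. So (a) follows from Theorem 5.1(i), and (b) is the negation of Theorem 5.1(ii). $\square$

Sufficient conditions for integrable multipliers are known for particular structures. Examples are pointwise bounds with finitely many further constraints [19] and mixed control-state constraints [18]. Theorem 6.1 tests whether multipliers persist under $L^p$-perturbations of the bounds. In the following two standard classes, they persist at no right-hand side.

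**Example 6.2 (Mixed constraints).** Let $O\subset\mathbb R^d$ be nonempty, bounded and open, and let $\varepsilon\ge0$. Let $S$ be a bounded integral operator on $X=L^p(O)$ with a.e. positive kernel. Consider

$$-u\le b_1,\qquad\varepsilon u+Su\le b_2.$$

A nonzero dependence satisfies $y_1=\varepsilon y_2+S^*y_2>0$ a.e. An identity $R$ would give nonzero dependences $R^*1_D$ with supports of arbitrarily small measure, so there is none. The set $B=\{b_2+\varepsilon b_1+Sb_1\ge0\}$ has empty interior. Hence Theorem 6.1(b) applies at every $b_0\in B$.

**Example 6.3 (Gradient constraints).** With $O$ as above and $d\ge2$, let $X=W^{1,p}_0(O)$. Consider the componentwise bounds $l\le\nabla u\le h$, so that $b=(h,-l)$.

Let $R$ be an identity. For a.e. $\omega$, the expression $R(F,-F)(\omega)$ is a finite linear combination of point values of the components of the field $F$. It vanishes on the gradients of a countable $C^1$-dense family of test functions. Gradients of test functions can be prescribed at finitely many points, so this combination is trivial. Thus $R(F,-F)=0$ for every field $F$, and every pointwise cone contains all pairs of bounds with $l\le h$.

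Now change given consistent bounds on a small ball by setting $l=h=(t_2,0,\dots,0)$ there, where $t_2$ is the second coordinate. The new bounds are close to the old ones and satisfy $l\le h$. They are inconsistent, since this field is not a gradient. So Theorem 6.1(b) applies at every consistent pair of bounds.

We end with nonlinear constraints. Here we obtain a necessary condition in general, and a characterization when the derivative has no identity.

**Corollary 6.4.** *Let $X$, $\Omega$, $\mu$ and $p$ be as in (**L**). Let $g:X\to L^p$ be $L^p_+$-convex and continuously Fréchet differentiable, let $g(x_0)\le b_0$, and put $A:=g'(x_0)$. Consider the statement:*

*$(*)$ the system $\{g(x)\le b\}$ satisfies the closed cone constraint qualification of [8] for every $b$ near $b_0$ for which it is consistent.*

*If $(*)$ holds, then $b_0-g(x_0)$ is an interior point of $AX+L^p_+$ relative to a pointwise cone for $A$. If $A$ has no identity, then $(*)$ is equivalent to $b_0\in\operatorname{int}(g(X)+L^p_+)$.*

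**Proof.** Assume $(*)$. Let $b\ge g(x_0)$ be near $b_0$, put $s:=b-g(x_0)$, and let $v\in N_{P(s)}(0)$. Convexity gives $A(x-x_0)\le g(x)-g(x_0)$. Hence $v(x-x_0)\le0$ whenever $g(x)\le b$. By [8, Corollary 4.6], there is $y\in L^q_+$ such that

$$v(x-x_0)\le\langle y,g(x)-b\rangle\quad\text{for all }x\in X.$$

Taking $x=x_0$ gives $\langle y,s\rangle=0$, and differentiating at $x_0$ gives $v=A^*y$. Thus Theorem 5.1(ii) holds for $A$ at the pair $(0,b_0-g(x_0))$, and the first assertion follows.

If $A$ has no identity, this assertion is Robinson's condition $b_0-g(x_0)\in\operatorname{int}(AX+L^p_+)$. By Robinson's stability theorem [17], the nonlinear system is then solvable for all $b$ near $b_0$. Conversely, the condition $b\in\operatorname{int}(g(X)+L^p_+)$ is open in $b$, and it implies the closed cone constraint qualification [14]; see also [8, Section 3]. $\square$
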